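# A nonparametric prior for Tikhonov regularization in aggregate data problems with analytic or smooth quantities of interest

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uncertainty quantification; Aggregate data problems; Regularization; Bayesian nonparametric methods; Maximum a posteriori estimation

## Abstract

In aggregate data problems, the density of the parameters of a dynamical system is estimated from the expected values of some quantities of interest. Tikhonov regularization over probability densities has been interpreted as a limit of finite-dimensional *maximum a posteriori* (MAP) estimates. Whether it is the MAP estimate for a prior on the set of all densities was left open. We answer this question for modes defined by small $L^2$ balls, on a semialgebraic convex body with a reference measure comparable to the Lebesgue measure.

We construct one prior, independent of the dynamics, the measurements and the data, under which the Tikhonov estimate is the unique strong posterior mode for all real-analytic quantities of interest and all data. For the quadratic loss, the same holds for all smooth quantities of interest and almost all data. This includes estimates that vanish on open sets. We then show that such restrictions are unavoidable. For every prior there are a smooth quantity of interest, in any prescribed Gevrey class of order greater than one, and a datum for which the estimate is not even a weak mode. There is also a continuous quantity of interest for which this happens on an interval of data.

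## 1. Introduction

Many experiments observe a population of dynamical systems that obey the same equations with different parameters. When individuals cannot be followed in time, the data are population averages of some *quantities of interest* (QoIs), and the unknown is the distribution of the parameters. This is an *aggregate data problem* [2]. Finitely many averages do not determine a density, so Meyers et al. [3] select one by penalizing its squared norm.

Villalón, Yang and Sing Long [1] analyzed this method without discretization. They showed that the estimate is the positive part of an affine function of the QoIs, and they interpreted it as a limit of MAP estimates for truncated Gaussian priors on finite-dimensional spaces. They noted that a true MAP interpretation requires a prior on the infinite-dimensional set of densities, and they left its existence open [1, Section 2.2]. The distinction matters, as discretized MAP estimates can converge while the corresponding priors degenerate [4].

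In infinite dimensions, a MAP estimate is defined as a center of small balls of asymptotically maximal probability [5–8]. Such points are known to solve a regularized problem for Gaussian priors [5,9,10] and Besov priors [11], and small-ball ratios have recently been studied for angular Gaussian measures [12]. These works start from a prior and compute its penalty. Maximum entropy on the mean [14] gives another Bayesian reading of penalized moment problems, but again through a sequence of priors.

There are two obstacles to starting from the penalty in [1]. First, the penalty is the squared norm of the ambient space. The natural candidate is white noise, which does not live on that space, and there is no Lebesgue measure against which to write a density. Second, the estimate often vanishes on an open set, so that infinitely many positivity constraints are active. Already on an interval, the endpoints are not modes of the uniform distribution, because a ball centered there loses half of its mass. This effect led Clason et al. [13] to weaken the definition of a mode for constrained problems. We show that both obstacles can be overcome with the original definition.

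### 1.1. Contributions

Consider a system $\dot x=f(t,x)$ whose initial condition, which may include parameters, lies in a set $\Omega$. Let $\boldsymbol U:\Omega\to\mathbb R^q$ map the initial condition to the QoIs. Given data $\boldsymbol y$, a loss $L$ and $\lambda>0$, the Tikhonov estimate $\rho^\star$ minimizes

$$
J(\rho)=\frac\lambda2\int_\Omega\rho^2\,d\mu+L\Big(\int_\Omega \boldsymbol U\rho\,d\mu,\ \boldsymbol y\Big)
\tag{1}
$$

over the probability densities with respect to a reference measure $\mu$. We assume that $\Omega$ is a semialgebraic convex body, that $\mu$ is comparable to the Lebesgue measure, and that $L$ is finite, non-negative and convex. Modes are taken in the $L^2$ metric. Our contributions are the following.

(i) **A substitute for the Lebesgue measure:** We construct a probability measure $\Lambda$ on densities for which every density that is the positive part of an analytic function is a strong mode. The same holds for positive parts of smooth functions with non-degenerate zeros.

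(ii) **Tikhonov regularization as a MAP estimate:** For the prior proportional to $e^{-\lambda\|\rho\|^2/2}\,d\Lambda$, the estimate $\rho^\star$ is the unique posterior mode for all analytic QoIs and all data. For smooth QoIs and the quadratic loss, this holds for almost all data.

(iii) **Obstructions for every prior:** No prior has this property for all smooth QoIs and all data, or for all continuous QoIs and almost all data. The first obstruction does not arise for the entropy penalty.

(iv) **Non-uniqueness:** The priors with the property in (ii) are weakly dense among all priors. Hence the MAP interpretation alone does not determine credible sets.

### 1.2. Organization

Section 2 introduces the model and states the existence results. Section 3 describes the construction of $\Lambda$, and Section 4 presents the obstructions. We discuss the results in Section 5 and conclude in Section 6. The proofs are in the appendices.

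## 2. Tikhonov regularization as a posterior mode

### 2.1. The model

Throughout, $\Omega\subset\mathbb R^d$ is compact, convex and semialgebraic, with non-empty interior. Polytopes, Euclidean balls and their products are examples. The reference measure $\mu$ is a probability measure on $\Omega$ whose Lebesgue density is bounded above and away from zero. A function is *smooth*, or *analytic*, if it is $C^\infty$, or real-analytic, on a neighborhood of $\Omega$.

We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $B(v,r)$ for the norm, inner product and open balls of $L^2_\mu=L^2_\mu(\Omega)$, and $\mathbb B(x,h)$ for Euclidean balls. The set of densities is

$$
P_\mu=\Big\{\rho\in L^2_\mu:\ \rho\ge0,\ \int\rho\,d\mu=1\Big\}.
$$

The loss $L(\cdot,\boldsymbol y):\mathbb R^q\to[0,\infty)$ is convex. The *quadratic loss* $\frac12|\bar{\boldsymbol u}-\boldsymbol y|^2$ corresponds to Gaussian noise. For continuous $\boldsymbol U$, the functional (1) has a unique minimizer on $P_\mu$, characterized by

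$$
\rho^\star=(\eta+\boldsymbol\omega\cdot\boldsymbol U)_+\in P_\mu,\qquad -\lambda\boldsymbol\omega\in\partial L\Big(\int\boldsymbol U\rho^\star d\mu,\ \boldsymbol y\Big);
\tag{2}
$$

see [1, Theorem 1]. Indeed, the optimality condition says that $\rho^\star$ is the projection of $\boldsymbol\omega\cdot\boldsymbol U$ onto $P_\mu$. This projection is obtained by adding a constant and taking the positive part.

A *prior* is a Borel probability measure $\Pi$ on $P_\mu$. Its posterior is

$$
d\Pi^{\boldsymbol y}(\rho)\propto\exp\Big(-L\Big(\int\boldsymbol U\rho\,d\mu,\ \boldsymbol y\Big)\Big)\,d\Pi(\rho).
$$

**Definition 1** ([5–7]). Let $\Gamma$ be a non-zero finite measure on $P_\mu$. A point $u$ is a *strong mode* of $\Gamma$ if

$$
\lim_{r\to0}\frac{\Gamma(B(u,r))}{\sup_{v\in L^2_\mu}\Gamma(B(v,r))}=1 .
$$

It is a *weak mode* if it belongs to the support of $\Gamma$ and $\limsup_{r\to0}\Gamma(B(v,r))/\Gamma(B(u,r))\le1$ for every $v\in P_\mu$.

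Every strong mode is a weak mode. Our existence results use the strong notion, and our obstructions use the weak one.

### 2.2. A reference measure on the set of densities

We call a smooth function $\phi$ *regular* if, for every $x\in\Omega$ with $\phi(x)=0$, there is $z\in\Omega$ with $\nabla\phi(x)\cdot(z-x)>0$. At an interior zero this means that $\nabla\phi(x)\neq0$. Define

$$
\mathcal S=\{\phi_+\in P_\mu:\ \phi\text{ is analytic, or }\phi\text{ is smooth and regular}\}.
$$

No condition is imposed on the zeros of an analytic $\phi$. The set $\mathcal S$ contains all strictly positive smooth densities, so it is dense in $P_\mu$.

**Theorem 1.** *There is a Borel probability measure $\Lambda$ on $P_\mu$ for which every element of $\mathcal S$ is a strong mode.*

Thus small balls of equal radius around any two elements of $\mathcal S$ have asymptotically equal mass, and no other ball has asymptotically more. We prove the theorem in Section 3.

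### 2.3. The prior

For $\lambda>0$ define

$$
d\Pi_\lambda(\rho)\propto e^{-\lambda\|\rho\|^2/2}\,d\Lambda(\rho).
$$

This prior has full support in $P_\mu$ and depends only on $\Omega$, $\mu$ and $\lambda$. Its posterior is proportional to $e^{-J}d\Lambda$. The following result is proved in Appendix A.1.

**Theorem 2.** *Let $q\ge1$ and use the prior $\Pi_\lambda$. The Tikhonov estimate $\rho^\star$ is a strong mode of the posterior, and is its only weak mode, in each of the following cases.*

*(a) $\boldsymbol U$ is analytic, and $\boldsymbol y$ is arbitrary.*

*(b) $\boldsymbol U$ is smooth, the loss is quadratic, and $\boldsymbol y$ lies outside a Lebesgue null set that depends on $\boldsymbol U$ and $\lambda$.*

*In both cases, if the ratio of the posterior mass of $B(v_r,r)$ to its supremum over all centers tends to one as $r\to0$, then $v_r\to\rho^\star$ in $L^2_\mu$.*

Under Gaussian noise, the exceptional set in (b) has probability zero for every true density.

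Case (a) applies whenever the vector field and the observables are analytic and the trajectories from $\Omega$ exist up to the last measurement, since the flow is then analytic in the initial condition. The oscillator, the flow network and the reaction network of [1, Section 6] all have polynomial vector fields and linear observables.

The same reference measure also serves for the entropy penalty. We prove this in Appendix A.2.

**Corollary 1.** *Let $\boldsymbol U$ be smooth and let the loss be quadratic. Replace $\frac\lambda2\|\rho\|^2$ by $\lambda\int\rho\log\rho\,d\mu$ both in (1) and in the prior. Then, for every $\boldsymbol y$, the minimizer is a strong mode of the posterior and is its only weak mode.*

## 3. Construction of the reference measure

We build $\Lambda$ from finite-dimensional volumes, each one responsible for a range of radii. In a plain mixture, the volumes of lowest dimension would dominate all small balls. We prevent this by displacing each volume in a random, rapidly oscillating direction, which hides it from balls of smaller radius. Multiscale constructions that exploit high-dimensional orthogonality are familiar from the study of density theorems in Hilbert space [15,16].

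### 3.1. Lifted measures

We first record the squared length of the displacement as a separate variable $\tau$. For a Euclidean ball $Q\subset\Omega$ and $a>0$, let

$$
P(Q,a)=\{\rho\in P_\mu:\ \rho\ge a\text{ on }Q\}.
$$

A *lifted measure* is a finite sum of finite Borel measures, each carried by a set $P(Q,a)\times[0,\infty)$. For a lifted measure $\nu$, $v\in L^2_\mu$ and $s\in\mathbb R$, put

$$
m_\nu(v,s)=\nu\{(\rho,\tau):\ \|\rho-v\|^2+\tau<s\}.
$$

To *shift* $\nu$ by $t\geq0$ is to add $t$ to $\tau$. This replaces $m_\nu(v,s)$ by $m_\nu(v,s-t)$. A *profile* is a bounded, continuous, non-decreasing function $F:\mathbb R\to[0,\infty)$ that is positive exactly on $(0,\infty)$.

**Definition 2.** A non-empty set $K\subset P_\mu$ is *uniformizable* if there are a lifted measure $\nu$ and a profile $F$ with the following property. For every $\varepsilon>0$ there is $s_0>0$ such that

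$$
m_\nu(v,s)\le(1+\varepsilon)F(s),\qquad m_\nu(u,s)\ge(1-\varepsilon)F(s)
\tag{3}
$$

for all $v\in L^2_\mu$, $u\in K$ and $s\le s_0$.

The variable $\tau$ can be realized within $P_\mu$ to any accuracy. The next two results are proved in Appendices B.1 and B.2.

**Lemma 1.** *Let $\nu$ be a lifted measure. There is $\tau^*\in(0,1]$, depending only on the sets $P(Q,a)$ involved, with the following property. Suppose that $\nu$ is carried by $\{\tau_*\le\tau\le\tau^*\}$ for some $\tau_*>0$. Let $\delta>0$, and let $e:(0,1]\to(0,\infty)$ be non-decreasing. Then adding to $\rho$ a suitable random function of norm $\sqrt\tau$ turns $\nu$ into a measure $\tilde\nu$ on $P_\mu$, of the same mass, such that*

$$
m_\nu(v,r^2-\delta)-e(r)\le\tilde\nu(B(v,r))\le m_\nu(v,r^2+\delta)+e(r)
$$

*for all $v\in L^2_\mu$ and $0<r\le1$.*

**Proposition 1.** *Given countably many uniformizable sets, there is a probability measure on $P_\mu$ for which every point of their union is a strong mode.*

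### 3.2. Almost flat sets

**Definition 3.** A non-empty set $K\subset P_\mu$ is *almost flat* if there are $\theta\in(0,1)$, $Q$ and $a$ such that the following hold for all sufficiently small $\Delta>0$.

(a) $K$ is covered by at most $\exp(\Delta^{-\theta})$ balls of radius $\Delta$ with centers in $K$.

(b) For every $u_0\in K$ there is a subspace $W\subset L^2_\mu$ of dimension at most $\Delta^{-\theta}$ such that

$$
\begin{aligned}
&u_0+w\in P(Q,a) &&\text{for } w\in W,\ \|w\|\le3\Delta,\\
&\operatorname{dist}(u-u_0,W)\le\Delta^{1+10\theta} &&\text{for } u\in K\cap B(u_0,2\Delta).
\end{aligned}
$$

The first condition in (b) ensures that the positivity constraint removes no mass from balls in $u_0+W$. We average the volumes on these affine spaces with a slowly varying partition of unity, in the spirit of [17]. The details are in Appendix B.3.

**Proposition 2.** *Every almost flat set is uniformizable.*

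### 3.3. Positive parts of smooth functions

Positive parts form an almost flat set when little of the difference between two of them lies where they are small. The next two results are proved in Appendices B.4 and B.5.

**Proposition 3.** *Let $\gamma\in(0,1]$, $\theta=\gamma/48$, and let $k>4d/\theta$ be an integer. Let $\mathcal F$ be a non-empty family of smooth functions with positive parts in $P_\mu$. Suppose that there are $C$, $Q$ and $a$ such that, for all $\phi,\phi'\in\mathcal F$:*

*(i) $\|\phi\|_{C^k(\Omega)}\le C$, and $\phi\ge2a$ on $Q$;*

*(ii) $\mu\{|\phi|\le t\}\le Ct^\gamma$ for all $t>0$;*

*(iii) $|\phi(x)-\phi'(x)|\le C\|\phi_+-\phi'_+\|^{1-\theta}$ for all $x\in\Omega$ with $\phi(x)>0$.*

*Then $\{\phi_+:\phi\in\mathcal F\}$ is almost flat.*

**Proposition 4.** *Countably many families satisfying the hypotheses of Proposition 3 contain every analytic function, and every smooth regular function, whose positive part is in $P_\mu$.*

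**Proof of Theorem 1.** By Propositions 3 and 4, $\mathcal S$ is covered by countably many almost flat sets. These are uniformizable by Proposition 2, and Proposition 1 gives $\Lambda$. □

## 4. Limits of the Bayesian interpretation

The restrictions in Theorem 2 are not artifacts of our construction. We say that a Fréchet space $\mathcal E$, continuously embedded in $C(\Omega)$, *admits cutoffs* if it contains the constants and, for every Euclidean ball in $\Omega$, a function with values in $[0,1]$ that vanishes outside the ball and equals one near its center.

One example is $C^\infty(\Omega)$. Another, for each $\sigma>1$, is the Gevrey space with norm $\sup_\alpha\|\partial^\alpha\phi\|_\infty/(|\alpha|!)^\sigma$. The following result is proved in Appendix C.1.

**Theorem 3.** *Let $\Pi$ be any prior, let $\lambda>0$ and $q=1$, and let the loss be quadratic.*

*(a) If $\mathcal E$ admits cutoffs, there are $U\in\mathcal E$ and $y\in\mathbb R$ for which $\rho^\star$ is not a weak mode of the posterior.*

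*(b) There is a continuous $U$ such that $\rho^\star$ is not a weak mode of the posterior for any sufficiently small $y\ne0$.*

The Gevrey class of order one consists of the analytic functions. Hence Theorems 2 and 3 give an exact threshold. For $\sigma\ge1$ and the quadratic loss, a prior that works for all data and all QoIs of Gevrey order $\sigma$ exists if and only if $\sigma=1$. Part (b) shows that the answer is negative for the square-integrable QoIs allowed in [1], even if null sets of data are discarded.

When a prior exists, it is far from unique. We prove the following in Appendix C.2.

**Proposition 5.** *Fix $\lambda>0$. Every prior is a weak limit of priors under which, in both cases of Theorem 2, $\rho^\star$ is a strong mode of the posterior and its only weak mode.*

## 5. Discussion

For analytic models, Theorem 2 makes the interpretation proposed in [1] exact. The prior is fixed before the experiment is designed, its samples are probability densities, and the Tikhonov estimate is its posterior mode with no discretization limit. Active positivity constraints do not force a weaker notion of mode.

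The results also clarify the comparison with entropy. For analytic QoIs, both penalties arise from the same reference measure in the same way. They differ for smooth QoIs because entropy produces strictly positive estimates, whereas the function $\eta+\boldsymbol\omega\cdot\boldsymbol U$ in (2) may vanish identically on an open set. The proof of Theorem 3(a) shows that the prior would need approximately Gaussian fluctuations near some such estimate, in a direction in which positivity allows only one sign.

Our prior is designed to settle existence, and we do not propose it for sampling. Moreover, the likelihood is bounded and continuous, so weak convergence of priors implies weak convergence of posteriors. By Proposition 5, the posterior of any prior can therefore be approximated by posteriors whose mode is the Tikhonov estimate. Error bars for this estimate need modeling assumptions beyond the choice of penalty.

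## 6. Conclusion

On a semialgebraic convex body, and in the $L^2$ metric, Tikhonov regularization is a nonparametric MAP estimate for a single prior. This holds for analytic QoIs and all data and, with the quadratic loss, for smooth QoIs and almost all data. The first statement fails for every larger Gevrey class, and the second fails for continuous QoIs.

Three questions remain. We do not know the least smoothness needed in Theorem 2(b). We do not know whether Theorem 2(a) extends to quasi-analytic classes. Finally, our results do not cover modes defined by the Prohorov or Wasserstein metrics, in which the displacements of Lemma 1 are not available.

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Theorem 2

Let $M(r)=\sup_v\Lambda(B(v,r))$. Let $J$ be any continuous function on $P_\mu$ with a unique minimizer $u$, suppose that $u\in\mathcal S$, and put $\Gamma=e^{-J}\Lambda$. Since $\Lambda$ is carried by $P_\mu$, Theorem 1 and continuity give

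$$
\sup_v\Gamma(B(v,r))\le e^{-J(u)}M(r),\qquad \Gamma(B(u,r))=(1+o(1))\,e^{-J(u)}M(r).
\tag{A.1}
$$

Thus $u$ is a strong mode. For a fixed $v\in P_\mu$ with $v\neq u$, we have $\Gamma(B(v,r))\le(1+o(1))e^{-J(v)}M(r)$, so $v$ is not a weak mode.

For the functional (1) we also have $J(\rho)\ge J(u)+\frac\lambda2\|\rho-u\|^2$ on $P_\mu$. Hence

$$
\Gamma(B(v,r))\le\exp\big(-\tfrac\lambda2(\|v-u\|-r)_+^2\big)\,e^{-J(u)}M(r)
$$

for every $v$, which gives the statement about $v_r$.

It remains to show that $\rho^\star\in\mathcal S$. In case (a) this follows from (2).

In case (b), let $\mathcal N$ be the set of $(\eta,\boldsymbol\omega)$ for which $\phi=\eta+\boldsymbol\omega\cdot\boldsymbol U$ is not regular. It is a closed cone. The semialgebraic set $\Omega$ is a finite union of smooth submanifolds [20, Section 2.9]. If regularity fails at $x$, then $x$ maximizes $z\mapsto\nabla\phi(x)\cdot z$ on $\Omega$. Hence $x$ is a critical point of the restriction of $\boldsymbol\omega\cdot\boldsymbol U$ to a submanifold containing it, with critical value $-\eta$. By Sard's theorem and Fubini's theorem, $\mathcal N$ is a null set.

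Put $I(\eta,\boldsymbol\omega)=\int(\eta+\boldsymbol\omega\cdot\boldsymbol U)_+d\mu$. For each $\boldsymbol\omega$ there is a unique $\eta(\boldsymbol\omega)$ with $I=1$, and $\eta(\cdot)$ is Lipschitz because $\boldsymbol U$ is bounded. Let

$$
Y=\{\boldsymbol\omega:(\eta(\boldsymbol\omega),\boldsymbol\omega)\in\mathcal N\}.
$$

The map $(\eta,\boldsymbol\omega)\mapsto(I,\boldsymbol\omega/I)$ is locally Lipschitz on $\{I>0\}$, and it sends $\mathcal N\cap\{I>0\}$ onto $(0,\infty)\times Y$. Therefore $Y$ is null. For the quadratic loss, (2) reads

$$
\boldsymbol y=\lambda\boldsymbol\omega+\int\boldsymbol U\,(\eta(\boldsymbol\omega)+\boldsymbol\omega\cdot\boldsymbol U)_+\,d\mu .
$$

The right-hand side is Lipschitz in $\boldsymbol\omega$, so it maps $Y$ to a null set. For all other data, $\rho^\star\in\mathcal S$. □

### A.2. Proof of Corollary 1

The entropy is non-negative on $P_\mu$, and it is continuous because $|t\log t|\le1+t^2$. Let $\boldsymbol\omega$ maximize the strongly concave function

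$$
\boldsymbol\omega\cdot\boldsymbol y-\tfrac\lambda2|\boldsymbol\omega|^2-\log\int e^{\boldsymbol\omega\cdot\boldsymbol U}d\mu,
$$

and let $u$ be the density proportional to $e^{\boldsymbol\omega\cdot\boldsymbol U}$. Then $\lambda\boldsymbol\omega=\boldsymbol y-\int\boldsymbol Uu\,d\mu$, and the objective satisfies

$$
J(\rho)-J(u)=\lambda\int\rho\log\frac\rho u\,d\mu+\frac12\Big|\int\boldsymbol U(\rho-u)\,d\mu\Big|^2 .
$$

Thus $u$ is the unique minimizer. It is smooth and strictly positive, so $u\in\mathcal S$ and the first paragraph of Appendix A.1 applies. □

## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Lemma 1

By treating the summands separately and rescaling $e$, we may assume that $\nu$ is a probability measure carried by one set $P(Q,a)\times[0,\infty)$. Put $\tau^*=\min\{1,a^2\mu(Q)/9\}$.

As $\mu$ has no atoms, there is an orthonormal family $(\zeta_{l,i})_{l,i\ge1}$ of Rademacher functions on $Q$. These have mean zero, vanish outside $Q$, and have modulus $\mu(Q)^{-1/2}$ on $Q$. Let $I_1,I_2,\dots$ be independent, with $I_l$ uniform on $\{1,\dots,n_l\}$, and put

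$$
\xi=\sqrt\tau\,\sum_{l\ge1}2^{-l/2}\zeta_{l,I_l}.
$$

Then $\|\xi\|^2=\tau$, $\int\xi\,d\mu=0$ and $|\xi|\le3\sqrt{\tau/\mu(Q)}\le a$. Hence $\rho+\xi\in P_\mu$. Let $\tilde\nu$ be its law. Set $r_l=2^{-(l+1)/2}\sqrt{\tau_*}$ and $n_*=\min_ln_l$.

Suppose first that $r_1\le r\le1$. We have

$$
\|\rho+\xi-v\|^2=\|\rho-v\|^2+\tau+2\langle\rho-v,\xi\rangle,
$$

and only points with $\|\rho-v\|\le2$ matter for either inequality. For such points, Bessel's inequality gives $\mathbf E|\langle\rho-v,\xi\rangle|\le6/\sqrt{n_*}$. The last term above therefore has modulus at least $\delta$ with probability at most $12/(\delta\sqrt{n_*})$. For large $n_*$ this is at most $e(r_1)$, and both inequalities follow.

Suppose next that $r_{l+1}\le r<r_l$ for some $l\geq1$. The lower bound is trivial, as $r^2<\tau_*$. Changing $I_l$ moves $\xi$ by at least $2r_l$. Given all the other variables, at most one value of $I_l$ therefore puts $\rho+\xi$ in $B(v,r)$. Thus $\tilde\nu(B(v,r))\le1/n_l$, and it suffices to take $n_l\ge1/e(r_{l+1})$. □

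### B.2. Proof of Proposition 1

Let $K_j$ be uniformizable with lifted measure $\nu_j$ and profile $F_j$. If $s'<s$ and $u'$ is close enough to $u$, then $m_{\nu_j}(u,s)\ge m_{\nu_j}(u',s')$. By continuity of $F_j$, the closure of $K_j$ is uniformizable. We may therefore assume that each $K_j$ is closed.

*Step 1: finite unions.* For $j\le n$ put

$$
K_{n,j}=\{u\in K_j:\ \operatorname{dist}(u,K_i)\ge1/n\text{ for all }i<j\},\qquad K^n=\bigcup_{j\le n}K_{n,j}.
$$

Every point of $\bigcup_jK_j$ belongs to $K^n$ for all large $n$. We claim that $K^n$ is uniformizable.

Restrict $\nu_j$ to the set where $\operatorname{dist}(\rho,K_{n,j})<1/(4n)$. For $s\le(4n)^{-2}$ this does not change $m_{\nu_j}(u,s)$ on $K_{n,j}$. Next, convolve the variable $\tau$ with the Stieltjes measures $dF_l$ for all $l\le n$, $l\ne j$. Integrating (3) shows that the resulting measure satisfies (3) on $K_{n,j}$, with profile the distribution function of $dF_1*\dots*dF_n$. This profile does not depend on $j$.

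The sets $K_{n,j}$ are at distance at least $1/n$ from one another. Hence, for each $v$ and $s\le(4n)^{-2}$, at most one of the $n$ measures has $m(v,s)\neq0$. Their sum proves the claim.

*Step 2: one range of radii for each union.* Let $\nu^n$ and $F^n$ be the measure and the profile for $K^n$. Choose a strictly decreasing sequence $s_n\to0$ such that (3) holds for $K^n$ with $\varepsilon=1/n$ and $s\le s_n$, and such that $2s_n$ is at most the number $\tau^*$ of Lemma 1 for $\nu^n$.

Restrict $\nu^n$ to $\{\tau\le s_n\}$ and shift it by $s_{n+2}$. Call the result $\bar\nu_n$, and put $\bar F_n(s)=F^n(s-s_{n+2})$. This pair satisfies (3) on $K^n$ with $\varepsilon=1/n$ for $s\le s_n+s_{n+2}$.

Let $T_n$ bound both the mass of $\bar\nu_n$ and $\sup\bar F_n$. Since $\bar F_l(s_{l+1})>0$, we can choose positive weights recursively so that

$$
\beta_{n+1}T_{n+1}\le2^{-n}\min_{l\le n}\beta_l\bar F_l(s_{l+1}).
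$$

Then $F=\sum_n\beta_n\bar F_n$ is a profile. For $s_{n+1}<s\le s_n$ we have

$$
\bar F_l(s)=0\quad(l\le n-2),\qquad \sum_{l>n}\beta_lT_l\le2^{1-n}F(s).
\tag{B.1}
$$

*Step 3: realization.* Put $e_l(r)=2^{-l}rF(r^2)/\beta_l$. Choose $0<\delta_l\le s_{l+2}/2$ so that

$$
|\bar F_l(r^2\pm\delta_l)-\bar F_l(r^2)|\le e_l(r)\qquad(0<r\le1).
$$

This is possible by uniform continuity, since the left-hand side vanishes for $r^2\le s_{l+2}/2$. Apply Lemma 1 to $\bar\nu_l$ with $\delta_l$ and $e_l$. For $r^2\le s_l$, $v\in L^2_\mu$ and $u\in K^l$, the resulting measure satisfies

$$
\begin{aligned}
\tilde\nu_l(B(v,r))&\le(1+1/l)\bar F_l(r^2)+3e_l(r),\\
\tilde\nu_l(B(u,r))&\ge(1-1/l)\bar F_l(r^2)-2e_l(r).
\end{aligned}
$$

The measure $\Gamma=\sum_l\beta_l\tilde\nu_l$ is finite. Let $n\ge3$ and $s_{n+1}<r^2\le s_n$. By (B.1), for all $v$ and all $u\in K^{n-1}\cap K^n$,

$$
\frac{\Gamma(B(v,r))}{F(r^2)}\le1+\frac1{n-1}+2^{1-n}+3r,\qquad
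\frac{\Gamma(B(u,r))}{F(r^2)}\ge\Big(1-\frac1{n-1}\Big)(1-2^{1-n})-2r .
$$

Both bounds tend to one as $r\to0$. Normalizing $\Gamma$ completes the proof. □

### B.3. Proof of Proposition 2

*Step 1: one scale.* Fix a small $\Delta$ and put

$$
N=\lceil\Delta^{-\theta}\rceil,\qquad b=\Delta^{1+2\theta},\qquad\alpha=\Delta^{1+9\theta}.
$$

Let $u_i$ be the centers in Definition 3(a), and let $W_i$ be their subspaces. Define

$$
\pi_i(v)=\frac{\exp(-2N\|v-u_i\|/\Delta)}{\sum_l\exp(-2N\|v-u_l\|/\Delta)} .
$$

These functions sum to one, and $\log\pi_i$ is $4N/\Delta$-Lipschitz. Hence $\pi_i$ changes by a factor of at most $\exp(8\Delta^\theta)$ over a distance $b$. For $u\in K$ the denominator is at least $e^{-2N}$, and there are at most $e^N$ centers. Thus the indices with $\|u-u_i\|\ge2\Delta$ have total weight at most $e^{-N}$.

Give the Euclidean space $W_i\oplus\mathbb R^{N-\dim W_i}$ the Lebesgue measure for which its unit ball has mass one. Restrict it to $\{\|w\|^2+|z|^2\le9\Delta^2\}$, weight it by $\pi_i(u_i+w)$, and push it forward under

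$$
(w,z)\mapsto(u_i+w,\ |z|^2).
$$

Let $\nu_\Delta$ be the sum over $i$. It is carried by $P(Q,a)\times[0,\infty)$, and its mass is at most $e^N(3\Delta)^N\le(9\Delta)^N$.

Let $s\le b^2$. The set $\{\|u_i+w-v\|^2+|z|^2<s\}$ is a ball of squared radius $(s-\operatorname{dist}(v-u_i,W_i)^2)_+$. If $v\in K\cap B(u_i,2\Delta)$, this ball lies in the region to which we restricted, and the distance is at most $\Delta^{1+10\theta}$. Therefore, for $v\in L^2_\mu$ and $u\in K$,

$$
m_{\nu_\Delta}(v,s)\le e^{8\Delta^\theta}s_+^{N/2},\qquad
m_{\nu_\Delta}(u,s)\ge e^{-8\Delta^\theta}(1-e^{-N})\,(s-\Delta^{2+20\theta})_+^{N/2}.
$$

For $s\ge\alpha^2$ the last factor is at least $(1-\Delta^{2\theta})^{N/2}s^{N/2}$, and $N\Delta^{2\theta}\to0$. For $s<\alpha^2$ we have $s_+^{N/2}\le\alpha^N$. Hence there are $\varepsilon_\Delta\to0$ such that, for all $s\le b^2$,

$$
m_{\nu_\Delta}(v,s)\le(1+\varepsilon_\Delta)s_+^{N/2},\qquad
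m_{\nu_\Delta}(u,s)\ge(1-\varepsilon_\Delta)s_+^{N/2}-\alpha^N .
\tag{B.2}
$$

*Step 2: all scales.* Take $\Delta_j=2^{-j}$ for $j\ge j_0$, with $j_0$ large, and write $N_j,b_j,\alpha_j,\nu_j$ for the corresponding objects. Then $2\le b_j/b_{j+1}\le8$ and $N_j\le2N_{j-1}$. Define

$$
A_{j_0-1}=1,\qquad A_j=A_{j-1}\Delta_j^{3\theta N_j},\qquad\beta_j=A_j\,b_{j+2}^{-N_j}.
$$

Let $\nu$ be the sum of the measures $\beta_j\nu_j$, each shifted by $b_{j+2}^2$, and let

$$
F(s)=\sum_j\beta_j\min\{(s-b_{j+2}^2)_+,\ b_j^2\}^{N_j/2}.
$$

Both the mass of the $j$-th term of $\nu$ and the supremum of the $j$-th term of $F$ are at most

$$
\beta_j(9\Delta_j)^{N_j}\le A_{j-1}(576\,\Delta_j^\theta)^{N_j}.
$$

The factors $(576\Delta_j^\theta)^{N_j}$ are summable and $A_j$ decreases. Thus $\nu$ is a lifted measure and $F$ is a profile. Moreover, the terms of index greater than $j$ contribute $o(A_j)$ to either of them.

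Now let $b_{j+1}^2<s\le b_j^2$. The terms of index at most $j-2$ vanish in both $m_\nu(v,s)$ and $F(s)$. The $j$-th term gives $F(s)\ge A_j$. The terms of index $i\in\{j-1,j\}$ are covered by (B.2), with additive errors

$$
\beta_i\alpha_i^{N_i}\le A_i(64\,\Delta_i^{7\theta})^{N_i}.
$$

For $i=j$ this is $o(A_j)$. For $i=j-1$ it is also $o(A_j)$, because

$$
A_j\ge A_{j-1}\big(\Delta_{j-1}^{6\theta}/64\big)^{N_{j-1}}.
$$

All the errors are therefore $o(F(s))$, uniformly in $v\in L^2_\mu$ and $u\in K$. This proves (3). □

### B.4. Proof of Proposition 3

Constants below depend only on the family, and $\Delta$ is small. Let $V$ be the space of piecewise polynomials of degree less than $k$ on a grid whose mesh is a small multiple of $\Delta^{2/k}$. By Taylor's theorem, every $\phi\in\mathcal F$ is within $\Delta^2$ of $V$ in the supremum norm. Also,

$$
n:=\dim V\le C\Delta^{-2d/k}\le\Delta^{-\theta/2}.
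$$

The volume bound for covering numbers in $V$ shows that $\mathcal F$ is covered by $(C/\Delta)^n\le\exp(\Delta^{-\theta})$ sets of diameter less than $\Delta$ in the supremum norm. This gives Definition 3(a).

For (b), let $u_0=(\phi_0)_+$ and put

$$
E=\{\phi_0>\Delta^{1/2}\}\supset Q,\qquad X=\Big\{p\mathbf 1_E:\ p\in V,\ \int_Ep\,d\mu=0\Big\}.
$$

Let $u=\phi_+$ with $\phi\in\mathcal F$ and $\|u-u_0\|<2\Delta$. By (iii), $|\phi-\phi_0|\le C\Delta^{1-\theta}<\Delta^{1/2}$ wherever one of the two functions is positive. Hence $|u-u_0|\le C\Delta^{1-\theta}$ everywhere, and $u-u_0=\phi-\phi_0$ on $E$. Outside $E$, the difference $u-u_0$ vanishes unless $|\phi_0|\le\Delta^{1/2}$. By (ii),

$$
\|(u-u_0)\mathbf 1_{\Omega\setminus E}\|\le C\Delta^{1-\theta+\gamma/4}=C\Delta^{1+11\theta}.
$$

Choose $p\in V$ within $2\Delta^2$ of $\phi-\phi_0$. Its average on $E$ is $O(\Delta^{1+11\theta})$, since $\int(u-u_0)\,d\mu=0$ and $\mu(E)\ge\mu(Q)$. Subtracting this average and restricting to $E$ gives $g\in X$ with

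$$
\|u-u_0-g\|\le C\Delta^{1+11\theta},\qquad\|g\|_\infty\le C\Delta^{1-\theta}.
\tag{B.3}
$$

By John's theorem, $X$ has a Euclidean norm $|\cdot|_*$ with $\|w\|_\infty\le|w|_*\le\sqrt n\|w\|_\infty$. Diagonalize the form $\|\cdot\|^2$ with respect to $|\cdot|_*$. Let $W$ be the span of the eigenvectors with eigenvalue at least $\Delta^{2/3}$. Since $\theta\le1/48$,

$$
\operatorname{dist}(g,W)\le\Delta^{1/3}|g|_*\le C\Delta^{4/3-5\theta/4}\le C\Delta^{1+11\theta}.
$$

Together with (B.3), this gives $\operatorname{dist}(u-u_0,W)\le\Delta^{1+10\theta}$.

Finally, let $w\in W$ with $\|w\|\le3\Delta$. Then $\|w\|_\infty\le3\Delta^{2/3}<\min\{\Delta^{1/2},a\}$. As $w$ has mean zero and vanishes outside $E$, we have $u_0+w\in P(Q,a)$. □

### B.5. Proof of Proposition 4

We use the following interpolation bound. Let $\psi$ be bounded in $C^k(\Omega)$, let $0<\delta\le1$ and $h=\delta^{1/k}$, and let $x\in\Omega$. If $\mathbb B'\subset\Omega\cap\mathbb B(x,h)$ is a ball of radius $ch$, then

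$$
\|\psi\mathbf 1_{\mathbb B'}\|\le\delta\quad\Longrightarrow\quad|\psi(x)|\le C\delta^{1-d/(2k)}.
\tag{B.4}
$$

Here $C$ depends only on $c$, $k$, $d$, $\mu$ and the bound on $\psi$. Indeed, the Taylor polynomial of degree $k-1$ at $x$ is within $C\delta$ of $\psi$ on $\mathbb B'$. Its root mean square on $\mathbb B'$ is therefore at most $Ch^{-d/2}\delta$. Rescaling and the equivalence of norms on polynomials bound its value at $x$. For $k>4d/\theta$, the exponent in (B.4) exceeds $1-\theta/8$.

We call a ball *rational* if its center and radius are rational. To verify (iii) in a bounded family, it suffices to prove the bound $C\delta^{1-\theta}$ for all sufficiently small $\delta>0$ with $\|\phi_+-\phi'_+\|\le\delta$.

*Regular functions.* Take $\gamma=1$, $\theta=1/48$ and $k=192d+1$. Let $\phi$ be regular with $\phi_+\in P_\mu$. Condition (i) holds for some rational ball $Q$, and (ii) holds because $\nabla\phi\ne0$ at the zeros of $\phi$. We claim that there is $c>0$ with the following property.

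> (T) If $x\in\Omega$, $\phi(x)\ge0$ and $0<h\le c$, then $\Omega\cap\mathbb B(x,h)$ contains a ball of radius $ch$ on which $\phi\ge ch$.

By compactness, it suffices to consider $x$ near a given $x_0\in\Omega$ with $\phi(x_0)\ge0$. Choose a closed ball $\mathbb B_0\subset\Omega$. If $\phi(x_0)=0$, use regularity to choose it so that $\nabla\phi(x_0)\cdot(z-x_0)>0$ on $\mathbb B_0$. By convexity, the balls $x+t(\mathbb B_0-x)$ lie in $\Omega$ for $0<t\le1$. For $x$ near $x_0$ with $\phi(x)\geq0$, and for small $t$, the function $\phi$ is at least a fixed positive multiple of $t$ on them. This proves (T).

Group the regular functions according to $Q$ and to rational values of the constants in (i), (ii) and (T). This gives countably many families, and it remains to verify (iii) in each.

Let $\|\phi_+-\phi'_+\|\le\delta$ and $\phi(x)>0$. Put $\psi=\phi-\phi'$ and $h=\delta^{1/k}$, and let $\mathbb B'$ be the ball given by (T). On $\mathbb B'$ we have $|\phi_+-\phi'_+|\ge\min\{|\psi|,ch\}$. If $|\psi|\ge ch$ at some point of $\mathbb B'$, the Lipschitz bound on $\psi$ gives $h^k=\delta\ge c'h^{1+d/2}$. This is false for small $\delta$. Hence $\phi'>0$ on $\mathbb B'$, so that $\psi=\phi_+-\phi'_+$ there, and (B.4) gives (iii).

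*Analytic functions.* Let $\phi$ be analytic with $\phi_+\in P_\mu$. It has a bounded holomorphic extension to

$$
D=\{z\in\mathbb C^d:\ \operatorname{dist}(z,\Omega)<1/n\}
$$

for some integer $n$. As $\phi\not\equiv0$, the Weierstrass preparation theorem writes it locally, after a rotation, as a non-vanishing function times a monic polynomial in one variable. A monic polynomial of degree $p\geq1$ has modulus at most $t$ on a set of length at most $2pt^{1/p}$. By Fubini's theorem and compactness, (ii) holds for some rational $\gamma\in(0,1]$. Put $\theta=\gamma/48$ and fix an integer $k>4d/\theta$.

Let $O=\{\phi>0\}\cap\operatorname{int}\Omega$. Its closure contains every point of $\Omega$ at which $\phi>0$. We claim that there are a compact set $G\subset O$ and an open set $O'\subset\mathbb R^d\cap D$ containing $\overline O$ such that

$$
\sup_{O'}|\psi|\le\big(\sup_G|\psi|\big)^{1-\theta/2}
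\tag{B.5}
$$

for every holomorphic $\psi$ on $D$ with $|\psi|\le1$. The argument is the one behind the regularity of subanalytic sets in pluripotential theory [18].

Let $x_0\in\overline O$. The set $O$ is semianalytic, so the curve selection lemma [19] gives a real-analytic curve $\sigma$ with $\sigma(0)=x_0$ and $\sigma(t)\in O$ for small $t>0$. After rescaling, $\sigma$ is holomorphic near the closed unit disc, maps this disc into $D$, and satisfies $\sigma((0,1])\subset O$.

In the disc slit along $[t,1)$, the harmonic measure of the slit at the origin tends to one as $t\to0$. Fix $t>0$ for which it exceeds $1-\theta/2$. Let $G_0\subset O$ be a compact neighborhood of $\sigma([t,1])$. For all sufficiently small $z\in\mathbb R^d$, the two-constants theorem applied to $\psi(\sigma(\cdot)+z)$ gives

$$
|\psi(x_0+z)|\le\big(\sup_{G_0}|\psi|\big)^{1-\theta/2}.
$$

A finite cover of $\overline O$ yields (B.5). By enlarging $G$ within $O$ and shrinking $O'$, we may take them to be finite unions of closed and open rational balls, respectively.

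For an integer $A$, let $\mathcal F$ consist of the holomorphic functions on $D$ that are real on $D\cap\mathbb R^d$ and satisfy the following conditions:

- they are bounded by $A$, and their positive parts are in $P_\mu$;
- they are at least $1/A$ on $G$ and non-positive on $\Omega\setminus O'$;
- they satisfy (ii) with exponent $\gamma$ and constant $A$.

Then $\phi\in\mathcal F$ for large $A$, and only countably many choices of $(D,\gamma,G,O',A)$ occur. Condition (i) follows from Cauchy's estimates, with $Q$ one of the balls of $G$.

For (iii), let $\psi$ be the difference of two members of $\mathcal F$ whose positive parts are within $\delta$. Both members are positive on $G$, so $\|\psi\mathbf 1_G\|\le\delta$. As $G$ is a finite union of balls, (B.4) gives $\sup_G|\psi|\le C\delta^{1-\theta/8}$. Applying (B.5) to $\psi/(2A)$ gives $\sup_{O'}|\psi|\le C\delta^{1-\theta}$. Since both members are non-positive on $\Omega\setminus O'$, this proves (iii). □

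## Appendix C. Proofs of the results in Section 4

### C.1. Proof of Theorem 3

*Part (a).* Suppose that $\rho^\star$ is a weak mode for all $U\in\mathcal E$ and all $y$. Put $d\Gamma=e^{\lambda\|\rho\|^2/2}d\Pi$. This measure is finite on bounded sets, and the posterior is proportional to $e^{-J}d\Gamma$.

*Step 1: equal masses.* For $u\in\mathcal E\cap P_\mu$, take $U=u$ and $y=\|u\|^2+\lambda$. Expanding the squares gives

$$
J(\rho)-J(u)=\tfrac\lambda2\|\rho-u\|^2+\tfrac12\langle u,\rho-u\rangle^2 .
$$

Hence $\rho^\star=u$. It follows that $u$ is in the support of $\Gamma$ and that

$$
\limsup_{r\to0}\frac{\Gamma(B(v,r))}{\Gamma(B(u,r))}\le\exp\big(\tfrac12(\lambda+\|u\|^2)\|v-u\|^2\big)\qquad(v\in P_\mu).
$$

For $u,v\in\mathcal E\cap P_\mu$, divide the segment between them into $n$ equal parts and multiply these bounds. The product is $\exp(O(1/n))$. Letting $n\to\infty$ and exchanging $u$ and $v$, we obtain

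$$
\lim_{r\to0}\frac{\Gamma(B(v,r))}{\Gamma(B(u,r))}=1\qquad(u,v\in\mathcal E\cap P_\mu).
\tag{C.1}
$$

*Step 2: Gaussian kernels.* For $\kappa>\lambda$ define the continuous function

$$
Z_\kappa(u)=\int e^{-\kappa\|\rho-u\|^2}d\Gamma(\rho)=\int_0^\infty2\kappa r\,e^{-\kappa r^2}\,\Gamma(B(u,r))\,dr .
$$

Fix $u\in\mathcal E\cap P_\mu$ and $r_0>0$. Since $\Gamma(B(u,r))\le Ce^{\lambda r^2}$, the integral over $r>r_0$ is $O(e^{-\kappa r_0^2})$ as $\kappa\to\infty$. This is negligible, because $Z_\kappa(u)\ge e^{-\kappa r_0^2/4}\,\Gamma(B(u,r_0/2))$. Thus (C.1) gives $Z_\kappa(u)/Z_\kappa(1)\to1$.

*Step 3: local uniformity.* Fix an interior point $x_0$ of $\Omega$. Let $\mathcal Y_0$ be the non-empty convex set of densities in $\mathcal E$ that vanish near $x_0$, and let $\mathcal Y\subset P_\mu$ be its closure in $\mathcal E$. Given $\varepsilon>0$, the closed sets

$$
\{u\in\mathcal Y:\ |\log Z_\kappa(u)-\log Z_\kappa(1)|\le\varepsilon\text{ for all }\kappa\ge n\},\qquad n\in\mathbb N,\ n>\lambda,
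$$

cover $\mathcal Y$. By Baire's theorem, one of them contains a neighborhood in $\mathcal Y$ of some $u_0\in\mathcal Y_0$.

*Step 4: a one-sided direction.* Let $\mathbb B\subset\Omega$ be a ball centered at $x_0$ on which $u_0=0$. Let $\chi$ be a cutoff for the concentric ball of half the radius, and let $g_1$ be the density proportional to $1-\chi$. Then $g_1\ne u_0$. As $g_1$ equals its maximum wherever $u_0>0$, we have $\langle\rho-u_0,g_1\rangle\le0$ for all $\rho\in P_\mu$.

Let $g_2$ be a normalized cutoff for a small ball in $\mathbb B$ at positive distance from $x_0$. Then $\langle\rho-u_0,g_2\rangle\ge0$ for all $\rho\in P_\mu$. We take this ball so small that $\|g_1-u_0\|\le\varepsilon\|g_2-u_0\|$. Both $g_1$ and $g_2$ belong to $\mathcal Y_0$.

Put $h_i=(g_i-u_0)/\|g_i-u_0\|$. Let $\rho$ have the law proportional to $e^{-\kappa\|\rho-u_0\|^2}d\Gamma$, and put $\xi_i=\sqrt{2\kappa}\,\langle\rho-u_0,h_i\rangle$. Since $\langle\rho-u_0,g_2-g_1\rangle\ge0$,

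$$
\xi_2\ge-\varepsilon|\xi_1|\quad\text{almost surely}.
\tag{C.2}
$$

On the other hand,

$$
\mathbf E\,e^{t\xi_i}=e^{t^2/2}\,\frac{Z_\kappa(u_0+th_i/\sqrt{2\kappa})}{Z_\kappa(u_0)} .
$$

For large $\kappa$ and $0\le t\le2$, the point in the numerator is a convex combination of $u_0$ and $g_i$ that lies in the neighborhood from Step 3. Fixing such a $\kappa$ gives

$$
|\log\mathbf E\,e^{t\xi_i}-t^2/2|\le2\varepsilon\qquad(0\le t\le2,\ i=1,2).
\tag{C.3}
$$

Now let $\varepsilon\to0$ along a sequence, repeating Steps 3 and 4 for each value. Weight the law of $\xi_i$ by $e^x$ and normalize it. By (C.3), the moment generating functions of the weighted laws converge on $[-1,1]$ to that of $\mathcal N(1,1)$. Such convergence near the origin implies weak convergence [21]. Testing against $e^{-x}\varphi(x)$, with $\varphi$ continuous and compactly supported, shows that each $\xi_i$ converges in law to $\mathcal N(0,1)$.

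In particular, $\varepsilon|\xi_1|\to0$ in probability. Then (C.2) gives $\mathbf P(\xi_2<-1)\to0$, which contradicts the Gaussian limit of $\xi_2$.

*Part (b).* Fix $v_0$ in the support of $\Pi$, and put

$$
\Sigma_n=\{u\in P_\mu:\ \Pi(B(u,r))\ge\Pi(B(v_0,r))/n\text{ for all }r\le1/n\}.
$$

Each $\Sigma_n$ is totally bounded, because disjoint balls have total mass at most one. The likelihood is positive and continuous, so every weak mode of a posterior belongs to some $\Sigma_n$. The sets

$$
\Sigma_n'=\{t(u-1):\ u\in\overline{\Sigma_n},\ |t|\le n\}
$$

are compact in $L^2_\mu$.

Let $X$ be the Banach space of continuous functions with mean zero, with the supremum norm. Its unit ball is not totally bounded in $L^2_\mu$, since the centered functions $\sin(jx_1)$ tend to zero weakly but not in norm. Hence each $\Sigma_n'\cap X$ is closed in $X$ with empty interior. By Baire's theorem, some $U\in X$ belongs to no $\Sigma_n'$.

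For $0<|\omega|\le1/\|U\|_\infty$, condition (2) shows that $1+\omega U$ is the Tikhonov estimate for $y=(\lambda+\|U\|^2)\omega$. It belongs to no $\Sigma_n$, so it is not a weak mode. □

### C.2. Proof of Proposition 5

Finitely supported priors whose atoms are densities bounded away from zero are weakly dense. Let $\Pi_0$ be such a prior, and let $M(r)$ be as in Appendix A.1. For small $\tau>0$, apply Lemma 1 to the product of $\Pi_0$ with the point mass at $\tau$, taking $\delta=\tau/2$ and $e(r)=rM(r)$.

The resulting prior $\tilde\Pi$ is obtained by moving each density by $\sqrt\tau$. It satisfies $\sup_v\tilde\Pi(B(v,r))\le rM(r)$ for $r^2\le\tau/2$. The priors $(1-\tau)\tilde\Pi+\tau\Pi_\lambda$ converge weakly to $\Pi_0$ as $\tau\to0$.

For fixed $\tau$, the first summand contributes $o(M(r))$ to the posterior mass of every ball of radius $r$, uniformly in its center, because the likelihood is at most one. The estimates in the first paragraph of Appendix A.1 therefore hold up to a common constant and an error $o(M(r))$, and their conclusions are unchanged. □
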